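# Multi-Pass Correlation Screening with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that two of $d$ coordinates have correlation $\rho$ and that all others are independent. We determine, up to logarithmic factors, how many observations are needed to detect the pair with $s$ bits of memory and any polylogarithmic number of passes. For binary data the answer is
$$\rho^{-2}\Big(1+\frac{d^2}{s+\rho^4s^2}\Big).$$
For Gaussian data with $\rho$ bounded away from one, the bracket is raised to the power $1/(1+\rho)$, so the exponent of the trade-off depends on the correlation. This settles a problem of Dagan and Shamir (2018) for polylogarithmically many passes. When $\rho\le d^{-1/2}$, our bounds are tight for any number of passes. We also obtain the tight multi-pass trade-off for noisy parities of any fixed order $r$, for memory up to nearly $d\rho^{-2/r}$.

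## 1 Introduction

Finding the correlated pairs among many variables is a basic step in feature selection and in learning graphical models. Statistically it is cheap. Thresholding the sample covariance matrix finds a correlation of size $\rho$ among $d$ variables from $O(\rho^{-2}\log d)$ observations (see, e.g., Luo, Song and Witten, 2014). However, this requires storing either $d^2$ running sums or the whole data set. An algorithm with less memory must draw more observations, or read the same ones repeatedly.

The simplest version of the task has one correlated pair among otherwise independent coordinates. For binary data this is the light bulb problem of Valiant (1988). Its memory cost was first studied by Shamir (2014).

The closest work to ours is that of Dagan and Shamir (2018). They proved that an algorithm making $q$ passes over $T$ observations with $s$ bits of memory needs $qsT=\widetilde\Omega(d^2/\rho^2)$, provided that $\rho$ is polynomially small. Their main theorems require roughly $\rho\le d^{-6}$ for binary pairs, which their appendix relaxes in part, and $\rho\le d^{-3}$ for Gaussian pairs. They observed that the bound must fail for $\rho\gg d^{-1/2}$, and left the characterization of the remaining regimes open (their Remark 3). More recently, Garg, Hastings, Pabbaraju and Sharan (2026) proved $qsT=\Omega(d^{0.99}/k)$ for the related problem of detecting a $k$-sparse spike of constant strength.

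A second line of work concerns parities. Raz (2016) showed that learning a parity requires quadratic memory or exponentially many examples. This was extended to sparse parities (Kol, Raz and Tal, 2017; Garg, Raz and Tal, 2018), to noisy labels (Garg, Kothari, Liu and Raz, 2021), and to several passes (Garg, Raz and Tal, 2019; Lyu, Tal, Wu and Yang, 2023). Two recent preprints obtain the optimal dependence on the noise for dense parities (arXiv:2612.49123; arXiv:2612.50783). To our knowledge, these results do not determine the polynomial trade-off for a correlation of fixed order.

In this paper we prove multi-pass lower bounds that require no polynomial smallness of $\rho$, and we match them with simple screening procedures. For binary data, it is optimal either to keep running sums or to store a few columns. For strongly correlated Gaussian data both strategies are polynomially suboptimal, and one should screen coordinates by their extreme values.

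Section 2 describes the models and procedures, and Section 3 states the results. Section 4 explains why repeated passes need a separate argument. Section 5 lists what remains open.

## 2 Screening with Limited Memory

Fix $r\ge2$, $d\ge 2r$ and $0<\rho\le1$. Let $\mathcal E$ be the family of $r$-subsets of $\{1,\dots,d\}$, and let $K=|\mathcal E|$. We observe $z_1,\dots,z_T$, drawn i.i.d. from $P_0$ or from $P_e$ for an unknown $e\in\mathcal E$. We consider three models.

*Binary pairs.* Here $r=2$, and $z=x$ is uniform on $\{\pm1\}^d$ under $P_0$. The density of $P_e$ with respect to $P_0$ is $1+\rho\,\phi_e(z)$, where $\phi_e(z)=\prod_{i\in e}x_i$.

*Gaussian pairs.* Here $r=2$ and $P_0=N(0,I_d)$. Under $P_e$, the covariance of the two coordinates in $e$ is changed to $\rho$.

*Noisy parities.* Here $z=(y,x)$ is uniform on $\{\pm1\}^{1+d}$ under $P_0$. The density of $P_e$ is $1+\rho\,\phi_e(z)$, where $\phi_e(z)=y\prod_{i\in e}x_i$.

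An algorithm reads $z_1,\dots,z_T$ in this order $q$ times, and keeps a state in $\{0,1\}^s$ between observations. Each update is an arbitrary measurable function of the state, the current observation, the position, the pass, and a free random string. The output depends on the final state and the random string.

The algorithm *detects* if it outputs 0 under $P_0$, and 1 under every $P_e$, with probability at least $2/3$. We write $T^*$ for the least $T$ at which detection is possible.

Our procedures work in rounds. A round examines some candidates $e$ on $O(\rho^{-2}\log(d/\rho))$ observations, and reports $e$ if the sample mean of $\phi_e$ exceeds $\rho/4$. In this test, Gaussian observations are replaced by their signs. There are three ways to choose the candidates.

1. *Counting.* Keep one running sum for each of about $s$ candidates.
2. *Storing.* Record about $\rho^2s$ coordinates throughout the round, and test every candidate inside them.
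3. *Filtering (Gaussian data).* Proceed as in storing, but record the coordinates that exceed a high threshold in one preliminary observation.

The first two are discussed by Dagan and Shamir (2018). The third uses a Gaussian filter of the kind used in nearest-neighbour search (Becker, Ducas, Gama and Laarhoven, 2016).

## 3 Theoretical Properties

All proofs are given in the Appendix. We write $S=qs$. The notation $A\lesssim B$ means $A\le C\log^C(d/\rho)\,B$. Constants $C$ and $c$ depend only on $r$ and, for Gaussian data, on the constant $\rho_0$ below.

The upper bounds need enough memory for a few indices and counters.

**Assumption 1.** $s\ge C\log(d/\rho)$ for a sufficiently large constant $C$.

**Theorem 1.** *Under Assumption 1, for binary pairs and every $q\ge1$,*
$$\frac1{\rho^2}\Big(1+\frac{d^2}{qs+\rho^4q^2s^2}\Big)\ \lesssim\ T^*\ \lesssim\ \frac1{\rho^2}\Big(1+\frac{d^2}{qs+\rho^4qs^2}\Big).$$

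The two sides agree for all $\rho$ and $s$ when $q$ is polylogarithmic. They agree for every $q$ when $\rho^4qs\le1$. In particular, $qsT\gtrsim d^2/\rho^2$ holds throughout the range $\rho\le d^{-1/2}$.

For Gaussian data we exclude nearly singular covariance matrices.

**Assumption 2.** $\rho\le\rho_0$ for a constant $\rho_0<1$.

**Theorem 2.** *Under Assumptions 1 and 2, for Gaussian pairs and every $q\ge 1$,*
$$\frac1{\rho^2}\Big(1+\frac{d^2}{S+\rho^4S^2}\Big)^{\frac1{1+\rho}}\ \lesssim\ T^*\ \lesssim\ \frac1{\rho^2}\Big(1+\frac{d^2}{s+\rho^4s^2}\Big)^{\frac1{1+\rho}}.$$
*The upper bound of Theorem 1 also holds.*

For constant $\rho$, few passes and $s\le d$, Gaussian data therefore require about $(d/s)^{2/(1+\rho)}$ observations, whereas their signs require about $(d/s)^2$. Discarding magnitudes costs a constant factor with unlimited memory, but a polynomial factor with limited memory. The exponent $2/(1+\rho)$ also appears in the running time of bucketing algorithms (Dubiner, 2010).

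Finally, we turn to correlations of higher order.

**Theorem 3.** *Fix $r\ge2$. For noisy parities, every detecting algorithm satisfies*
$$d^r\ \lesssim\ \rho^2T\big(S+(\rho^2S)^r\big)+\rho^2S^r .$$
*Consequently, if Assumption 1 holds and $S\le d\rho^{-2/r}/(C\log^C(d/\rho))$, then*
$$\frac1{\rho^2}\Big(1+\frac{d^r}{qs+(\rho^2qs)^r}\Big)\ \lesssim\ T^*\ \lesssim\ \frac1{\rho^2}\Big(1+\frac{d^r}{qs+q(\rho^2s)^r}\Big).$$

The procedures behind the upper bounds identify $e$. The lower bounds apply even to algorithms that only output a list of $K/3$ candidates containing $e$ with probability $2/3$. For $\rho<1$, the two pair models are an Ising model and a Gaussian graphical model with one edge. The lower bounds thus apply to structure learning in any class containing these models.

## 4 Connection with One-Pass Algorithms

One might expect $q$ passes over $T$ observations to be no more useful than one pass over $qT$ fresh observations. This is false.

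Consider binary pairs with $\rho=1$ and $T=O(\log d)$. Detection then amounts to deciding whether two columns of the data are equal. Beame, Clifford and Machmouchi (2013) solve element distinctness with polylogarithmic memory, a free random string and $\widetilde O(d^{3/2})$ accesses. Each access costs one pass, so $qT=\widetilde O(d^{3/2})$ suffices. With one pass and the same memory, Theorem 1 requires $\widetilde\Omega(d^2)$ observations.

One can instead run the $q$ passes side by side, as a one-pass program with $S$ bits. But the starting state of this program depends on the data, and may contain $S$ bits about observations not yet read.

Our proof handles this dependence as follows. We cap the likelihood ratio of the memory at every node of a binary tree of time intervals. The mass lost by capping is controlled by a weighted sample covariance, whose weights are earlier capped ratios. We must show that, given the memory, few entries of this covariance have a large conditional mean.

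The difficulty is that the weights may be aligned with future observations. For pairs, we bound the effect of this alignment by the $\ell_4$ distance of the weights from one. That distance is in turn controlled by the quantity we are bounding, which closes the argument. For higher orders, we use the fact that all intervals share the same $S$ bits of advance information.

## 5 Discussion

For polylogarithmically many passes, Theorems 1 and 2 give the memory–sample trade-off for a correlated pair at every memory size allowed by Assumption 1. We have not optimized the logarithmic factors.

Three cases remain open. First, when $q$ is polynomially large and $\rho^4qs>1$, the bounds in Theorem 1 can differ by a factor of $q$. Section 4 shows that the upper bound is not always tight there. Second, for $r\ge3$, Theorem 3 does not determine the trade-off for memory above $d\rho^{-2/r}$. Third, Theorem 2 does not cover correlations tending to one.

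## Appendix

We begin with three standard facts (Boucheron, Lugosi and Massart, 2013).

**Lemma 1.**

*(a) (Hoeffding–Azuma.) If a martingale starts at zero and has increments bounded in absolute value by $c_j$, then the probability that its absolute value ever reaches $x$ is at most $2\exp(-x^2/(2\sum c_j^2))$.*

*(b) (Bernstein.) A sum of independent centered variables, each bounded by $M$ and with total variance $v$, exceeds $\sqrt{2vx}+Mx$ in absolute value with probability at most $2e^{-x}$. If $f$ has mean zero and variance $v$ under $\gamma$, $|f|\le M$, and $\mathrm{KL}(\nu\|\gamma)=k$, then $|\mathbb E_\nu f|\le\sqrt{2vk}+Mk$.*

*(c) (Bonami.) A polynomial $f$ of degree $k$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$.*

Throughout, we set
$$\delta=(\rho/d)^{100r},\qquad \Lambda=\log(1/\delta),\qquad h=2S+\Lambda,\qquad\kappa=\rho^2h .$$
Expectations are under $P_0$ unless stated otherwise. Products, minima and inequalities of vectors in $\mathbb R^{\mathcal E}$ are entrywise, and $\phi=(\phi_e)_{e\in\mathcal E}$.

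Let $M_t\in\{0,1\}^S$ list the states of the $q$ passes after position $t$. Let $\Delta_e$ be the total variation distance between the laws of $M_T$ under $P_0$ and $P_e$. By fixing the random string, it suffices to prove the lower bounds for deterministic algorithms satisfying
$$\sum_e\Delta_e\ge K/4. \tag{1}$$
Both detection and the list guarantee of Section 3 imply (1) for some fixing, in fact with $K/3$.

For an interval $I=(t_0,t_1]$, put $W_I=(M_{t_0},M_{t_1})$. Let $\mathcal R_I(u,v)$ be the set of values of $z_I=(z_t)_{t\in I}$ that lead from $u$ to $v$ when the $q$ update rules are run side by side. Put $h_I=-\log P_0(\mathcal R_I(W_I))$. The next lemma is the usual rectangle property of communication protocols.

**Lemma 2.** *Partition $(0,T]$ into intervals. Given the states at all endpoints, the segments $z_I$ are independent, and $z_I$ has law $P_0(\cdot\mid\mathcal R_I(W_I))$. Moreover, $P_0(h_I>h)\le\delta$.*

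*Proof.* The sequence $(M_t)$ follows the side-by-side updates. In addition, the first pass starts in the initial state, and each later pass starts where the previous one ended. By induction on the pass, $(M_t)$ is the only sequence with these properties. The event that the endpoint states take given values is therefore empty or a product of sets $\mathcal R_I$. This proves the first claim.

Each of the $2^{2S}$ values $w$ of $W_I$ has probability at most $P_0(\mathcal R_I(w))$. Hence $P_0(h_I>h)\le2^{2S}e^{-h}\le\delta$. ∎

Thus, if $Z$ is a function of $M_{t_0}$ and $z_I$, then $\mathbb E[Z\mid W_I=(u,v)]$ is the average of $Z(u,\cdot)$ over $\mathcal R_I(u,v)$. We use this average as the definition whenever $P_0(\mathcal R_I(u,v))>0$. All quantities below can then be evaluated along a side-by-side run from any fixed starting state.

### Capped likelihood ratios

This subsection applies to binary pairs and noisy parities. Truncating large posterior weights is a familiar device in memory lower bounds (Raz, 2016; Garg, Raz and Tal, 2018). Here we apply it at every time scale.

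Since $4\Delta_e^2\le(1+\rho^2)^T-1$, condition (1) gives
$$\rho^2T\ge1/5. \tag{2}$$
We may assume $T\le K/\rho^2$, since otherwise there is nothing to prove.

Let $n=\max\{1,\lfloor1/(8\Lambda\rho^2)\rfloor\}$. By appending ignored observations, which at most doubles $T$, we may assume $T=mn$ with $m$ a power of two. Then $m\le16\Lambda\rho^2T$ and $\delta\le(KT)^{-50}$.

Cut the stream into $m$ blocks of length $n$, and form the complete binary tree of intervals with these blocks as leaves. It has at most $\Lambda$ levels. The left and right children of a node $I$ are denoted by $I^-$ and $I^+$. Put $\eta=1/(10\Lambda)$ and
$$L_I=\prod_{t\in I}\big(1+\rho\phi(z_t)\big),\qquad G_I=\mathbb E[L_I\mid W_I].$$
At the root, $G_I(e)$ is the likelihood ratio of $M_T$.

Within a block $I$, start from $H_t=1$ at the first position and update
$$H_{t+1}=\min\{2,\,H_t(1+\rho\phi(z_t))\}.$$
Let $\tilde L_I$ be the value after the last observation, and let $\xi_t=H_t\phi(z_t)$. The vectors $\xi_t$ do not depend on the algorithm. Define
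$$Y_I=\rho\sum_{t\in I}\xi_t,\qquad A_I=\mathbb E[\tilde L_I\mid W_I]\qquad\text{for a block},$$
$$Y_I=Y_{I^-}+B_{I^-}Y_{I^+},\qquad A_I=\mathbb E[B_{I^-}B_{I^+}\mid W_I]\qquad\text{for an internal node},$$
where, for every node,
$$B_I=\min\{A_I,1+\eta\},\qquad U_I=\mathbb E[Y_I\mid W_I].$$
Unrolling the recursion gives
$$Y_I=\rho\sum_{t\in I}\xi^I_t,\qquad \xi_t^I=\xi_t\prod_{J\subseteq I:\ t\in J^+}B_{J^-}. \tag{3}$$
So $\xi^I_t$ is $\phi(z_t)$ times a weight vector with entries in $[0,4]$. The weights are determined by the starting state of $I$ and the observations in $I$ before $t$.

Finally, let $\psi(u)=\min\{|u|^{2r},|u|\}$ and define
$$X=\sum_{\text{nodes }I}\ \sum_e\mathbb E\,\psi(U_I(e)).$$

**Lemma 3.** *Under (1), we have $K\lesssim X+1$. Moreover, $\sum_I\mathbb E\|B_I-1\|_{2r}^{2r}\lesssim X+1$.*

*Proof.* Lemma 2 gives $G_I=\mathbb E[G_{I^-}G_{I^+}\mid W_I]$. Since $\tilde L_I\le L_I$ for blocks, induction yields $0\le B_I\le G_I$.

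Put $D_I=1+U_I-B_I$. For a block, $\tilde L_I\le1+Y_I$, with equality in a given entry unless the cap acts there. The cap cannot act when $n=1$. Otherwise it acts only if a partial sum of $Y_I(e)$ exceeds 1, which has probability at most $2\delta$ by Lemma 1(a). Hence $A_I\le1+U_I$, $D_I\ge0$, and
$$\mathbb ED_I\le\mathbb E(U_I-\eta)_++6T\delta .$$

For an internal node, Lemma 2 gives $U_I=\mathbb E[U_{I^-}+B_{I^-}U_{I^+}\mid W_I]$. By induction,
$$1+U_I-A_I=\mathbb E[D_{I^-}+B_{I^-}D_{I^+}\mid W_I]\ge0 .$$
It follows that $D_I\ge0$ and
$$\mathbb ED_I\le(1+\eta)(\mathbb ED_{I^-}+\mathbb ED_{I^+})+\mathbb E(U_I-\eta)_+ .$$
Because $(1+\eta)^\Lambda\le2$ and $(|u|-\eta)_+\le\eta^{1-2r}\psi(u)$, we obtain
$$\mathbb ED_I\le2\eta^{1-2r}\sum_{J\subseteq I}\mathbb E\psi(U_J)+12T^2\delta .$$
Each node lies in at most $\Lambda$ nodes, so
$$\sum_I\sum_e\mathbb ED_I(e)\lesssim X+1. \tag{4}$$

At the root,
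$$\Delta_e=\mathbb E(1-G_I(e))_+\le\mathbb E(1-B_I(e))_+\le\eta+\mathbb E(|U_I(e)|-\eta)_++\mathbb ED_I(e).$$
Summing over $e$ and using (1), (4) and $\eta\le1/10$ proves the first claim.

For the second claim, $|B_I-1|\le\min\{1,|U_I|+D_I\}$. Hence $|B_I-1|^{2r}\le4^r(\psi(U_I)+D_I)$, and we apply (4) again. ∎

We bound $X$ by counting the large entries of $U_I$. This is a conditional analogue of bounding the number of large correlations by a largest eigenvalue (Luo, Song and Witten, 2014, Lemma 3).

Let $a\in\{-1,0,1\}^{\mathcal E}$ have $N\ge1$ nonzero entries. We can order the $d$ coordinates so that each is the last element of at most $rN^{1-1/r}$ sets in the support of $a$. Indeed, any $N'\le N$ of these sets cover at least $(N')^{1/r}$ coordinates, so some covered coordinate lies in at most $rN^{1-1/r}$ of them. Place it last, delete it, and repeat.

Let $a^{(i)}$ be the restriction of $a$ to the sets whose last element is $i$, and put
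$$V_I(a)=\sum_{t\in I}\sum_{i=1}^d\langle a^{(i)},\xi_t^I\rangle^2 .$$
Note that $V_I(a)\le16NKT$ always holds.

**Lemma 4.** *Suppose that there are random variables $\Gamma_I\ge0$ such that, for every outcome, every node $I$ and every $a$,*
$$V_I(a)\lesssim N\big(|I|+N^{1-1/r}+\Gamma_I\big). \tag{5}$$
*Then $X+1\lesssim\kappa T+m\kappa^r+\kappa\sum_I\mathbb E\Gamma_I$.*

*Proof.* Fix $a$ and a starting state for $I$, and let $z_I$ have its null law. Write
$$Z=\sum_{t\in I}\langle a,\xi_t^I\rangle=\sum_{t,i}x_{t,i}\,c_{t,i},\qquad c_{t,i}=x_{t,i}\langle a^{(i)},\xi_t^I\rangle .$$
The coefficient $c_{t,i}$ depends only on earlier observations, the current label if there is one, and the coordinates of $x_t$ that precede $i$. Revealing the signs one at a time gives
$$\mathbb E\exp\big(\theta Z-\theta^2V_I(a)/2\big)\le1\qquad\text{for all }\theta>0.$$
Conditioning on $\mathcal R_I$ increases this expectation by a factor of at most $e^{h_I}$. By Jensen's inequality and optimization over $\theta$,
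$$\langle a,U_I\rangle\le\rho\sqrt{2h_I\,\mathbb E[V_I(a)\mid W_I]}. \tag{6}$$

Fix a value of $W_I$ with $h_I\le h$, and write $\bar\Gamma_I=\mathbb E[\Gamma_I\mid W_I]$. Let $N$ be the number of entries with $|U_I(e)|\ge\lambda$, and let $a$ be their sign pattern. Then (5) and (6) give $\lambda^2N\lesssim\kappa(|I|+N^{1-1/r}+\bar\Gamma_I)$, and therefore
$$N\lesssim\frac{\kappa(|I|+\bar\Gamma_I)}{\lambda^2}+\frac{\kappa^r}{\lambda^{2r}} .$$
All entries of $U_I$ are at most $4T$ in absolute value. Those below $1/K$ contribute at most 1 to $\sum_e\psi(U_I(e))$. Summing over the $O(\Lambda)$ dyadic values of $\lambda$ in between gives
$$\sum_e\psi(U_I(e))\lesssim1+\kappa(|I|+\bar\Gamma_I)+\kappa^r .$$

The event $h_I>h$ contributes at most $4KT\delta\le1$ in expectation. Now sum over the fewer than $2m$ nodes, using $\sum_I|I|\le\Lambda T$ and $m\lesssim\kappa T$. ∎

The following lemma supplies the upper bounds in Theorems 1 and 3.

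**Lemma 5.** *Under Assumption 1, in all three models,*
$$T^*\lesssim\rho^{-2}\Big(1+\frac{d^r}{qs+q(\rho^2s)^r}\Big).$$

*Proof.* Take signs in the Gaussian case. The true candidate then has mean at least $\rho/2$ in every model, since $(2/\pi)\arcsin\rho\ge\rho/2$. Every other candidate has mean zero. With $n_0=\lceil32\Lambda/\rho^2\rceil$ observations, each test errs with probability at most $2\delta$.

Reserve half of the memory for the answer. Counting handles $\lfloor s/(2\lceil\log_2(n_0+1)\rceil)\rfloor$ candidates per round, so it needs $\lesssim1+d^r/s$ rounds.

For storing, split the coordinates into groups of size at most $g=\lfloor s/(4rn_0)\rfloor$. Use one round for each $r$-tuple of groups, recording these groups and any labels. If $g\ge1$, this needs $\lesssim1+d^r/(\rho^2s)^r$ rounds. If $g=0$, then $\rho^2s\lesssim1$ and counting already achieves this bound.

Distribute the rounds of the better procedure evenly among the $q$ passes. A union bound over at most $d^{2r}$ tests completes the proof. ∎

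**Proof of Theorem 1.** It remains to prove the lower bound. We first record a property of the data alone.

Let $\mathcal G$ be the event that
$$\sum_{t\in J}\langle v,\xi_t\rangle^2\le C(|J|+b\Lambda)\|v\|_2^2 \tag{7}$$
for every node $J$, every $b\ge1$, and every $v\in\mathbb R^{\mathcal E}$ supported on $b$ pairs that share a coordinate.

Fix such a unit vector, with shared coordinate $i$. Given the past, $x_{t,i}\langle v,\xi_t\rangle$ is a linear form in independent signs, with coefficient norm at most 2. Hence the conditional expectation of $\exp(\langle v,\xi_t\rangle^2/16)$ is at most $\sqrt2$. The left side of (7) therefore exceeds $16(|J|+x)$ with probability at most $e^{-x}$.

Take $x=b\log(5d)+2\Lambda$. Apply a union bound over $J$, $i$, $b$, the at most $d^b$ supports, and a $1/2$-net of size $5^b$ for each support. This shows that $P_0(\mathcal G^c)\le\delta$.

Next, telescope the product in (3) from its earliest factor:
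$$\xi_t^I=\xi_t+\sum_{J\subseteq I:\ t\in J^+}\Pi_J\,(B_{J^-}-1)\,\xi_t .$$
Here $\Pi_J$ is the product of $B_{J'^-}$ over the nodes $J'\subseteq I$ with $J\subseteq J'^+$. Its entries lie in $[0,2]$, and it does not depend on $t$.

The display has at most $\Lambda$ terms, and each $a^{(i)}$ has at most $2\sqrt N$ nonzero entries. Apply Cauchy–Schwarz, and then apply (7) to $a^{(i)}$ on $I$ and to $a^{(i)}\Pi_J(B_{J^-}-1)$ on $J^+$. Since (7) is uniform in $v$, these vectors may depend on all the data. On $\mathcal G$ we get
$$V_I(a)\lesssim N(|I|+\sqrt N)+\sum_{\text{internal }J\subseteq I}(|J^+|+\sqrt N)\sum_{e:\,a_e\ne0}(B_{J^-}(e)-1)^2 .$$
The innermost sum is at most $N$, and also at most $\sqrt N\,\|B_{J^-}-1\|_4^2$. Use the first bound against $|J^+|$ and the second against $\sqrt N$. Since $\sum_J|J^+|\le\Lambda|I|$, condition (5) holds with
$$\Gamma_I=\sum_{J\subseteq I}\|B_J-1\|_4^2+KT\,\mathbf 1_{\mathcal G^c}.$$

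By Cauchy–Schwarz over the nodes and the second claim of Lemma 3,
$$\sum_I\mathbb E\Gamma_I\lesssim\sqrt{m(X+1)} .$$
Lemma 4 now yields
$$X+1\lesssim\kappa T+m\kappa^2+\sqrt{m\kappa^2(X+1)},$$
and hence $X+1\lesssim\kappa T+m\kappa^2$. The first claim of Lemma 3, together with $m\lesssim\rho^2T$ and $h\lesssim S$, gives
$$d^2\lesssim\rho^2T(S+\rho^4S^2).$$
Combined with (2), this is the stated bound. ∎

### Gaussian observations

Let $\gamma=N(0,1)$. The likelihood ratio of a correlated pair factors as
$$L(x,x')=\frac{w(x)w(x')}{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho(x-x')^2}{2(1-\rho^2)}\Big),\qquad w(x)=\exp\Big(\frac{\rho x^2}{2(1+\rho)}\Big).$$
We represent the last factor by random Fourier features (Rahimi and Recht, 2007). Let $\omega\sim N(0,\rho/(1-\rho^2))$, and let $\vartheta$ be independent and uniform on $[0,2\pi]$. Put
$$F^\circ(x)=\sqrt2\,(1-\rho^2)^{-1/4}\,w(x)\cos(\omega x+\vartheta),\qquad F=F^\circ-\mathbb E_\gamma F^\circ .$$
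Then $L(x,x')=\mathbb E_{\omega,\vartheta}F^\circ(x)F^\circ(x')$. Since $L$ integrates to one in each argument, centering both arguments gives
$$L(x,x')-1=\mathbb E_{\omega,\vartheta}\,F(x)F(x'). \tag{8}$$

For a single position $t$, write $W_t=(M_{t-1},M_t)$ and
$$g_t(\{i,j\})=\mathbb E[L(x_{t,i},x_{t,j})-1\mid W_t].$$
Let $\psi_1(u)=\min\{u^2,|u|\}$.

**Lemma 6.** *If $h\le d$, then $\sum_e\mathbb E\psi_1(g_t(e))\le Cd^2(h/d)^{2/(1+\rho)}$.*

*Proof.* Let $\tau=\sqrt{2\log(d/h)}$ and $\beta=w(\tau)=(d/h)^{\rho/(1+\rho)}$. The claimed bound equals $C\beta^2h^2$.

Write $F=f+f'$, where $f$ and $f'$ are the centered versions of $F^\circ\mathbf 1_{|x|\le\tau}$ and $F^\circ\mathbf 1_{|x|>\tau}$. Gaussian integration gives, uniformly in $(\omega,\vartheta)$,
$$|f|\le C\beta,\qquad\mathbb E_\gamma f^2\le C,\qquad\mathbb E_\gamma|f'|\le C\beta h/d,\qquad\mathbb E_\gamma f'^2\le C\beta^2h/d. \tag{9}$$

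Fix a value of $W_t$ with $h_{\{t\}}\le h$. Let $\mu$ be the conditional law of $x=x_t$, which has density at most $e^h$ with respect to $P_0$. Let $a_{ij}$ be $g_t(\{i,j\})$ clipped to $[-1,1]$, with $a_{ii}=0$, and let $a_i$ be the $i$th row. Put $\Psi=\sum_e\psi_1(g_t(e))$. Then $\sum_i\|a_i\|_2^2\le2\Psi$, and (8) gives
$$\Psi=\mathbb E_{\omega,\vartheta}\,\mathbb E_\mu\Big[\sum_if(x_i)c_i+\sum_if'(x_i)c_i'+\sum_{j<i}a_{ij}f'(x_i)f'(x_j)\Big], \tag{10}$$
where $c_i=\sum_{j<i}a_{ij}f(x_j)$ and $c_i'=\sum_{j\ne i}a_{ij}f(x_j)$.

Fix $(\omega,\vartheta)$, and set
$$b_i=C\min\big\{\beta\sqrt h\,\|a_i\|_2,\ \sqrt h\,\|a_i\|_2+\beta h\big\}.$$
By Lemma 1(a,b), each of $|c_i|$ and $|c_i'|$ exceeds $b_i$ with $P_0$-probability at most $e^{-2h}$. The corresponding $\mu$-probability is at most $e^{-h}\le\delta$. Both quantities are always at most $Cd\beta$.

Consider the first sum in (10). Let $k_i$ be the expected divergence from $\gamma$ of the law of $x_i$ given $x_{<i}$ under $\mu$. The chain rule gives $\sum_ik_i\le h$. By Lemma 1(b), the bound $|f|\le C\beta$, and concavity,
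$$\mathbb E_\mu\big|\mathbb E_\mu[f(x_i)\mid x_{<i}]\big|\le C\big(\sqrt{k_i}+\beta\min\{k_i,1\}\big).$$
Pair the first term with the first bound in $b_i$, and the second term with the second. Since $c_i$ depends only on $x_{<i}$,
$$\mathbb E_\mu\sum_if(x_i)c_i\le C\sum_i\big(\beta\sqrt{hk_i}\,\|a_i\|_2+\beta^2hk_i+d\beta^2\delta\big)\le C\big(\beta h\sqrt\Psi+\beta^2h^2\big).$$

For the other two sums, put
$$Z_1=\mathbb E_\mu\sum_i|f'(x_i)|,\qquad Z_2=\mathbb E_\mu\sum_if'(x_i)^2,\qquad Z_3=\mathbb E_\mu\sum_{j<i}|f'(x_i)f'(x_j)| .$$
By Cauchy–Schwarz, the second sum has expectation at most $C(\sqrt{h\Psi Z_2}+\beta hZ_1+\sqrt{Z_2})$. The last of these terms covers the events $|c'_i|>b_i$, because $d^{3/2}\beta\sqrt\delta\le1$. The third sum has expectation at most $Z_3$.

Substituting into (10) and absorbing the factors $\sqrt\Psi$ gives
$$\Psi\le C\,\mathbb E_{\omega,\vartheta}\big[\beta^2h^2+\beta hZ_1+hZ_2+Z_3\big].$$
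Averaging $\mu$ over $W_t$ gives $P_0$. By (9), each term on the right then has mean at most $C\beta^2h^2$.

Finally, $\mathbb EL^2=1/(1-\rho^2)$. By Cauchy–Schwarz, the event $h_{\{t\}}>h$ contributes at most $CK\sqrt\delta\le C$. ∎

**Proof of Theorem 2.** The last assertion of the theorem is Lemma 5. For the displayed bounds, we treat weak and strong correlations separately. Let $c_0$ be a small constant.

*Case 1: $\rho\le c_0/\Lambda^2$.* Here $d^{\rho}\le C$, so the exponent $1/(1+\rho)$ changes the bounds only by constant factors. The upper bound follows from Lemma 5. For the lower bound, we may assume $T\le K/\rho^2$, and we reduce from binary pairs.

Let $\tau=\sqrt{2\Lambda}$. Let $\tilde F$ be $F\,\mathbf 1\{|x|\le\tau,\ |\omega|\le2\sqrt\rho\,\tau\}$, recentered in $x$. Since
$$|w(x)\cos(\omega x+\vartheta)-\cos\vartheta|\le w(x)-1+|\omega x|$$
and $\mathbb E_\gamma w=\sqrt{1+\rho}$, we have $|\tilde F|\le\sqrt{\rho'}$ with $\rho'=C\rho\Lambda^2\le1$.

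The truncation acts with probability at most $2\delta$, and $F$ has a bounded fourth moment because $\rho\le1/4$. Hence $\|F-\tilde F\|_2\le C\delta^{1/4}$, where the norm is taken jointly over $x,\omega,\vartheta$.

Given a binary observation $\sigma\in\{\pm1\}^d$, draw $(\omega,\vartheta)$. Then draw the coordinates $x_i$ independently, with densities $1+\sigma_i\tilde F/\sqrt{\rho'}$ relative to $\gamma$. The free random string lets us repeat the same draws in every pass.

This maps the binary null exactly to the Gaussian null. It maps a binary pair $\{i,j\}$ of correlation $\rho'$ to the law with density $1+\mathbb E_{\omega,\vartheta}\tilde F(x_i)\tilde F(x_j)$. By (8), this law is within $C\delta^{1/4}$ of the Gaussian alternative in total variation.

Since $CT\delta^{1/4}\le1/12$, we obtain a binary algorithm satisfying (1). The proof of Theorem 1, applied with $\rho'$, gives the claim.

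*Case 2: $\rho>c_0/\Lambda^2$.* We must show that
$$(1+d/S)^{2/(1+\rho)}\lesssim T^*\lesssim(1+d/s)^{2/(1+\rho)} .$$

For the lower bound, we may assume $h\le d$. Put $\varepsilon_e=\sum_t\mathbb E\psi_1(g_t(e))$. We claim that
$$\Delta_e\le C\varepsilon_e^{1/4}. \tag{11}$$
This is a weak form of the direct-sum inequality of Jayram (2009), as used by Braverman et al. (2016). We give a direct proof, dropping $e$ from the notation and assuming $\varepsilon\le1/16$.

By Lemma 2, the likelihood ratio of $(M_0,\dots,M_T)$ under $P_e$ is $G=\prod_t(1+g_t)$. If each observation is instead drawn from $(P_0+P_e)/2$, it is $G'=\prod_t(1+g_t/2)$. Since $\mathbb Eg_t=0$ and $g_t\ge-1$,
$$-\mathbb E\log G'=\sum_t\mathbb E\big[g_t/2-\log(1+g_t/2)\big]\le\varepsilon .$$
By the inequalities of Pinsker and Markov, with probability at least $1-C\varepsilon^{1/4}$ we have both $G'\ge1-\varepsilon^{1/4}$ and $\sum_t\psi_1(g_t)\le\sqrt\varepsilon$. On this event, every $|g_t|$ is at most $1/2$. Using $1+g\ge(1+g/2)^2(1-g^2)$, we get
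$$G\ge G'^2\Big(1-\sum_tg_t^2\Big)\ge1-3\varepsilon^{1/4}.$$
As $\Delta_e\le\mathbb E(1-G)_+$, this proves (11).

By (1), (11) and Jensen's inequality, $\sum_e\varepsilon_e\ge cd^2$. Lemma 6 then gives $T\ge c(d/h)^{2/(1+\rho)}$.

For the upper bound, take $n_0$ from Lemma 5. Let $b$ be $\lfloor s/(4n_0+4\lceil\log_2d\rceil)\rfloor$, clipped to $[4,d]$. We can keep $b$ indices and test all pairs among them in one round. We do this by storing their signs or, when $b=4$, by using six counters.

Let $\tau=\sqrt{2\log(4d/b)}$. Each round selects the coordinates that exceed $\tau$ in one observation. If there are at most $b$ of them, it tests them on the next $n_0$ observations.

Integrating the bivariate density over $[\tau,\tau+1/\tau]^2$ shows that both correlated coordinates are selected with probability at least
$$c\,\tau^{-2}e^{-\tau^2/(1+\rho)}\gtrsim(b/d)^{2/(1+\rho)} .$$
The number of other selected coordinates is independent of this event and has mean at most $b/4$. It is at most $b/2\le b-2$ with probability at least $1/2$.

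Thus $\lesssim(d/b)^{2/(1+\rho)}$ rounds suffice to test the true pair with probability $0.9$, and a union bound controls all testing errors. Since $n_0\lesssim1$ and $b\gtrsim\min\{s,d\}$, the proof is complete. ∎

### Higher-order correlations

The next lemma replaces (7). Its proof adapts Maurey's sampling argument, as used for restricted isometries by Rudelson and Vershynin (2008) and Haviv and Regev (2017).

**Lemma 7.** *Let $\zeta_1,\dots,\zeta_\ell\in[-4,4]^{\mathcal E}$ be adapted to a filtration, with $\ell\le T$. Let $\mathbb E_t$ denote expectation given the past before time $t$. With probability at least $1-\delta$, every $a\in\{-1,0,1\}^{\mathcal E}$ with $b\ge1$ nonzero entries satisfies*
$$\sum_t\langle a,\zeta_t\rangle^2\lesssim\ell+b^2+\sum_t\mathbb E_t\langle a,\zeta_t\rangle^2 .$$

*Proof.* Fix $b$ and $\tau\in\{1,2,4,\dots\}$ with $\tau\le4b$. Let $k=\lceil512\Lambda b^2/\tau^2\rceil$. Let $\mathcal C$ be the set of vectors equal to $b/k$ times a sum of $k$ signed coordinate vectors, so that $|\mathcal C|\le(2K)^k$.

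For adapted events $E_t$, we have $\mathbb E\exp\sum_t(\mathbf 1_{E_t}-2\mathbb P_t(E_t))\le1$. So, except with probability $\delta^2$, every $a'\in\mathcal C$ satisfies
$$\#\{t:|\langle a',\zeta_t\rangle|\ge3\tau/4\}\le2\sum_t\mathbb P_t\big(|\langle a',\zeta_t\rangle|\ge3\tau/4\big)+k\log(2K)+2\Lambda. \tag{12}$$
With probability at least $1-\delta$, this holds for all $b$ and $\tau$. Fix such an outcome.

Given $a$, form $a'\in\mathcal C$ by sampling $k$ of its signed entries uniformly with replacement. For each fixed $\zeta\in[-4,4]^{\mathcal E}$, Lemma 1(a) shows that $|\langle a-a',\zeta\rangle|>\tau/4$ has probability at most $2\delta$. Since $4\ell\delta<1$, some $a'$ satisfies
$$\sum_t\Big[\mathbf 1\{|\langle a-a',\zeta_t\rangle|>\tau/4\}+\mathbb P_t\big(|\langle a-a',\zeta_t\rangle|>\tau/4\big)\Big]<1 .$$
Applying (12) to this $a'$ gives
$$\#\{t:|\langle a,\zeta_t\rangle|\ge\tau\}\lesssim\sum_t\mathbb P_t\big(|\langle a,\zeta_t\rangle|\ge\tau/2\big)+\frac{b^2}{\tau^2}\le\frac{4\sum_t\mathbb E_t\langle a,\zeta_t\rangle^2+b^2}{\tau^2}.$$
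Multiply by $4\tau^2$ and sum over $\tau$. The terms with $|\langle a,\zeta_t\rangle|<1$ contribute at most $\ell$. ∎

**Proof of Theorem 3.** Use the filtration that reveals $M_T$ first, and then $z_1,z_2,\dots$ in order. Since $M_T$ determines $M_0$, the weights in $\xi^I_t$ are predictable.

Let $f_t$ be the conditional density of $z_t$ with respect to $P_0$, and put $\lambda_t=\log f_t(z_t)$. For $a$ with $N$ nonzero entries, let
$$Q_t=\sum_i\langle a^{(i)},\xi_t^I\rangle^2 .$$
With the weights held fixed, $Q_t$ is a sum of squares of polynomials of degree $r-1$ in $x_t$. Its mean under the uniform law is at most $16N$.

By Lemma 1(c) and the triangle inequality, $Z=(Q_t/N)^{1/(r-1)}$ has $p$-norm at most $32p$ under the uniform law, for all $p\ge1$. Hence $\int e^{cZ}\,dP_0\le2$. At each point, either $cZ\le2\log f_t$ or $f_t\le e^{cZ/2}$. Integrating $f_tZ^{r-1}$ over these two regions gives
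$$\mathbb E_tQ_t\le CN(1+\alpha_t),\qquad\alpha_t=\mathbb E_t\big[\lambda_t^{r-1}\mathbf 1\{\lambda_t>2\}\big].$$

Let $\mathcal G_I$ be the event of Lemma 7 for the process $(\xi^I_t)_{t\in I}$. Apply that lemma to each nonzero $a^{(i)}$. There are at most $N$ of these, and their squared support sizes sum to at most $rN^{2-1/r}$. Thus (5) holds with
$$\Gamma_I=\sum_{t\in I}\alpha_t+KT\,\mathbf 1_{\mathcal G_I^c}.$$

It remains to bound $\sum_t\mathbb E\alpha_t$. On the event $M_T=u$, Bayes' rule gives
$$f_t(z_t)=\frac{P_0(M_T=u\mid z_{\le t})}{P_0(M_T=u\mid z_{<t})}.$$
These ratios telescope, so $\sum_t\mathbb E\lambda_t$ is the entropy of $M_T$, which is at most $S$. Since the numerator is at most one and $u$ takes at most $2^S$ values, we also have $P_0(\lambda_t>S+x)\le e^{-x}$.

The function $f\log f-f+1$ is nonnegative, and it is at least $\frac12f\log f$ for $f>e^2$. Hence $\mathbb E[\lambda_t\mathbf 1\{\lambda_t>2\}]\le2\mathbb E\lambda_t$. Splitting at $\lambda_t=h$ now gives
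$$\sum_t\mathbb E\alpha_t\le2Sh^{r-2}+CT\delta h^{r-1}\le Ch^{r-1}.$$

Each position lies in at most $\Lambda$ nodes, so $\sum_I\mathbb E\Gamma_I\lesssim h^{r-1}$. Lemmas 3 and 4 yield
$$K\lesssim\kappa T+m\kappa^r+\kappa h^{r-1}\lesssim\rho^2T\big(S+(\rho^2S)^r\big)+\rho^2S^r .$$
Since $K\ge(d/r)^r$, this is the first assertion.

Under the stated condition on $S$, the last term can be absorbed into the left side. Together with (2) and Lemma 5, this proves the second assertion. ∎

## References

Beame, P., Clifford, R. and Machmouchi, W. (2013). Element distinctness, frequency moments, and sliding windows. *FOCS*.

Becker, A., Ducas, L., Gama, N. and Laarhoven, T. (2016). New directions in nearest neighbor searching with applications to lattice sieving. *SODA*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

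Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*; arXiv:1803.01420.

Dubiner, M. (2010). Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 56.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC*.

Garg, S., Raz, R. and Tal, A. (2019). Time-space lower bounds for two-pass learning. *CCC*.

Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*.

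Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*.

Kol, G., Raz, R. and Tal, A. (2017). Time-space hardness of learning sparse parities. *STOC*.

Luo, S., Song, R. and Witten, D. (2014). Sure screening for Gaussian graphical models. arXiv:1407.7819.

Lyu, X., Tal, A., Wu, H. and Yang, J. (2023). Tight time-space lower bounds for constant-pass learning. *FOCS*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.

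Valiant, L. G. (1988). Functionality in neural nets. *COLT*.

*An optimal memory lower bound for learning parity with noise.* Preprint, arXiv:2612.49123.

*Sample–memory tradeoffs for one-pass learning with noisy labels.* Preprint, arXiv:2612.50783.
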